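\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{A short proof of the power series expansion near priority for a tandem queue with coupled processors and global breakdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Power series for a tandem queue with coupled processors}
\institute{}
\maketitle

\begin{abstract}
We revisit a tandem queue whose two stations fail simultaneously and, while both are busy, divide one unit of capacity in proportions $p$ and $1-p$. For the stable network, Dimitriou expanded the generating functions of the stationary queue lengths around $p=0$ and gave a recursion for the coefficients. His proof rests on the implicit function theorem in Banach spaces. We give a short elementary proof of this theorem, with one misprint in the first coefficient corrected. The recursion iterates a single linear operator, which is bounded once a state with $k$ jobs at the second station receives weight $2^k$. Summing a geometric series then constructs the stationary distribution. Under the stability condition we obtain convergence and a geometric error bound for $0\le p<1/\kappa$, where $\kappa$ is explicit and depends only on the ratio of the service rates. We also show that, for some stable networks, the expansion fails for some $p<1$.

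\keywords{Tandem queues \and Coupled processors \and Breakdowns \and Power series approximation}
\end{abstract}

\section{Introduction}
When two stations draw on a common service capacity, the speed of each depends on whether the other has work. The stationary distribution of such a system is usually described through a boundary value problem, whose solution takes some effort to evaluate. The power series approximation (PSA) method offers another route. It starts from the system in which one station has priority, and expands the probability generating function (pgf) in the share $p$ of capacity granted to the other station.

Dimitriou \cite{dim19} carried this out for a two-node tandem network in which breakdowns stop both stations and change the arrival rate. His Theorem~1 gives all the coefficients of the expansion around $p=0$. The delicate part of such a result is that the stationary pgf has a convergent expansion at all. Here we obtain the expansion and its coefficients together, from one estimate on monomials.

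\subsection{Related work}
The reduction of coupled processors to a Riemann--Hilbert problem is due to Fayolle and Iasnogorodski \cite{fay}. The tandem model without breakdowns was solved by boundary value methods in \cite{res,van}. Expansions in the load were studied in \cite{hoo}.

The PSA method, and the form of the recursion below, come from Walraevens, van Leeuwaarden and Boxma \cite{walr}. The method was applied to retrial queues in \cite{dim18}, to the present model in \cite{dim19}, and to a wider class of modulated random walks in \cite{dim20}. The proof in \cite{dim19}, which is modelled on \cite{walr,dim18}, has two stages. Analyticity near $p=0$ is derived in its Appendix~C from the implicit function theorem, which requires a derivative to be a homeomorphism between Banach spaces of analytic functions. The coefficients are then found by comparing powers of $p$ and eliminating an unknown boundary function.

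Writing a perturbed stationary distribution as a geometric series of operators goes back to Schweitzer \cite{sch}. Versions for infinite state spaces use weighted norms, together with drift conditions or quantitative ergodicity assumptions \cite{kar,hei,alt}. We borrow the geometric series and the idea of a weight from this literature. We also use the classical principle that a summable solution of the balance equations determines the stationary distribution \cite{fos}, as is done in the compensation approach \cite{ad}.

\subsection{Our contribution}
We reprove Theorem~1 of \cite{dim19}, including the analyticity near $p=0$, under the same stability condition. One factor in its first coefficient is misprinted and has to be corrected; see Remark~\ref{rem:misprint}.

\paragraph{Applications.} The PSA is used in truncated form. For stable networks and $p$ in an explicit interval, we bound the truncation error of the whole joint distribution. The interval and the bound involve neither the arrival rates nor the breakdown parameters, so they do not deteriorate in heavy traffic.

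\paragraph{Fundamental contribution.} We reverse the order of the argument: we define the series, sum it, and check that the sum satisfies the balance equations. The only division in the recursion can be carried out exactly on each monomial, after which convergence follows from
\[
1+2+\dots+2^{k-1}<2^k .
\]
The proof needs no implicit function theorem, no Rouch\'e argument and no Lyapunov function. Neither the existence of a stationary distribution nor the probability of an empty network has to be known in advance, and no result of the papers above is assumed.

Section~\ref{sec:mod} sets up the model, and Section~\ref{sec:zero} treats $p=0$. The theorem is stated and proved in Section~\ref{sec:psa}, where we also deduce the expansion of the mean queue lengths. Appendix~\ref{app:form} matches our first coefficient with the one in \cite{dim19}. Appendix~\ref{app:div} shows that some restriction on $p$ is unavoidable.

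\section{The model and the functional equations}\label{sec:mod}
The network is a continuous time Markov chain on the states $(i,n,k)$, where $n,k\ge0$ count the jobs at stations 1 and 2, and $i=0$ (resp.\ $i=1$) denotes the operating (resp.\ setup) mode. The mode changes from 0 to 1 at rate $\gamma$ and back at rate $\tau$. In mode $i$, jobs join station~1 at rate $\lambda_i$. In mode 0 only, a job moves from station~1 to station~2 at rate $\nu_1\phi_1$, and a job leaves station~2 at rate $\nu_2\phi_2$. The shares are $(\phi_1,\phi_2)=(p,1-p)$ if both stations are busy, where $0\le p\le1$. Otherwise a busy station has share 1 and an empty one has share 0. We take $\lambda_0,\nu_1,\nu_2,\tau>0$ and $\lambda_1,\gamma\ge0$. The stability condition of \cite{dim19} reads
\begin{equation}\label{stab}
\rho:=\lambda\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)<1,\qquad\text{where }\lambda:=\lambda_0+\frac{\lambda_1\gamma}{\tau}.
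\end{equation}

The following standard fact spares us any check of positivity.

\begin{lemma}\label{lem:unique}
A real, absolutely summable solution of the balance equations with total mass one is the unique stationary distribution.
\end{lemma}
\begin{proof}
The rates are bounded, so by uniformization the balance equations read $\mu P=\mu$ for a stochastic matrix $P$. Let $\mu$ be any real, absolutely summable solution. Then $|\mu|\le|\mu|P$, and equality holds because both sides have the same finite mass. Hence $\mu^{\pm}=(|\mu|\pm\mu)/2$ are solutions too. The state $(0,0,0)$ can be reached from every state, so every nonzero nonnegative solution is positive there. As $\mu^+$ and $\mu^-$ have disjoint supports, one of them vanishes. Thus a solution of mass one is nonnegative, and the difference of two such solutions, having mass zero, is zero.\qed
\end{proof}

Let $F$ and $F_1$ be the generating functions, in modes 0 and 1, of an absolutely summable real vector on the state space, with $x$ marking $n$ and $y$ marking $k$. Write
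\[
Jf(x,y)=f(x,y)-f(x,0)-f(0,y)+f(0,0)
\]
for the part of a series $f$ with $n,k\ge1$. Weighting the terms of $F$ by $\phi_1$ gives
\[
S=F(x,0)-F(0,0)+pJF,
\]
and weighting them by $\phi_2$ gives $F-F(0,0)-S$. Put
\[
D(x)=\tau+\lambda_1(1-x),\qquad b(x)=\lambda_0+\frac{\lambda_1\gamma}{D(x)},
\]
\begin{equation}\label{a}
a(x)=(1-x)b(x)=\lambda_0(1-x)+\gamma-\frac{\gamma\tau}{D(x)}.
\end{equation}
For $|x|\le1$ we have $|D|\ge\tau$, and therefore
\begin{equation}\label{ab}
|b|\le\lambda,\qquad \operatorname{Re}a\ge0 .
\end{equation}

The balance equations in mode 1 say that $F_1=\gamma F/D$. In mode 0, arrivals and changes of mode then contribute $(\lambda_0(1-x)+\gamma)F-\tau F_1=aF$ to the generating function of outflow minus inflow. Adding the two kinds of service completion, we see that the balance equations in mode 0 are equivalent to
\begin{equation}\label{bal}
aF+\nu_1\Big(1-\frac yx\Big)S+\nu_2\Big(1-\frac1y\Big)\big(F-F(0,0)-S\big)=0
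\end{equation}
for $0<|x|,|y|\le1$. After multiplication by $y$, this becomes
\begin{equation}\label{fe}
KF=\nu_2(y-1)F(0,0)+L\,\big[F(x,0)-F(0,0)+pJF\big],
\end{equation}
where
\[
K(x,y)=ya(x)+\nu_2(y-1),\qquad L(x,y)=\nu_2(y-1)-\nu_1y\Big(1-\frac yx\Big).
\]
The functions called $G$ and $G_{10}$ in \cite{dim19} are $G=DK$ and $G_{10}=DL$.

\section{The case $p=0$}\label{sec:zero}
For $p=0$ each job completes both services before the next one starts, and the solution is of Pollaczek--Khinchine type. Define
\begin{equation}\label{V0}
V_0(x,y)=c\,\nu_1\frac{\nu_2+(y-x)b(x)}{\Delta(x)},\qquad c=\frac{(1-\rho)\tau}{\tau+\gamma},
\end{equation}
where $\Delta(x)=\nu_1\nu_2-xb(x)\big(\nu_1+\nu_2+a(x)\big)$.

\begin{lemma}\label{lem:zero}
Under \eqref{stab}, $\Delta$ has no zero in $|x|\le1$. The function $V_0$ solves \eqref{fe} for $p=0$, and $V_0(0,0)=c$, $V_0(1,1)=\tau/(\tau+\gamma)$.
\end{lemma}
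\begin{proof}
By \eqref{ab}, $|\nu_j+a|\ge\nu_j$. Since $xb=b-a$,
\[
\Big|1-\frac{\Delta}{(\nu_1+a)(\nu_2+a)}\Big|
=\Big|\frac{b}{\nu_1+a}+\frac{b\,\nu_1}{(\nu_1+a)(\nu_2+a)}\Big|\le\rho<1,
\]
so $\Delta\neq0$. The two values of $V_0$ follow from $\Delta(0)=\nu_1\nu_2$ and $\Delta(1)=\nu_1\nu_2(1-\rho)$. For $F=V_0$ and $p=0$ we have $S=cxb(\nu_2+a)/\Delta$ and $F-c-S=c\nu_1yb/\Delta$. The left-hand side of \eqref{bal} is therefore $c\nu_1/\Delta$ times
\[
a[\nu_2+(y-x)b]+(x-y)b(\nu_2+a)+\nu_2(y-1)b=\nu_2[a-(1-x)b],
\]
which is zero by \eqref{a}.\qed
\end{proof}

\section{The case $p>0$: Power series approximation in $p$}\label{sec:psa}
The kernel $K$ is linear in $y$:
\begin{equation}\label{Y}
K(x,y)=\nu_2\,\frac{y-\tilde Y(x)}{\tilde Y(x)},\qquad \tilde Y(x)=\frac{\nu_2}{\nu_2+a(x)} .
\end{equation}
Its root $\tilde Y$ is a pgf. Indeed, $\tau/D$ is the pgf of a geometric law, so $h=\lambda_0x+\gamma\tau/D$ has nonnegative coefficients with sum $\lambda_0+\gamma$. By \eqref{a}, $\tilde Y=\nu_2\sum_{j\ge0}h^j/(\nu_2+\lambda_0+\gamma)^{j+1}$, and $\tilde Y(1)=1$.

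Let $\mathcal A$ be the space of real power series $f=\sum f_{nk}x^ny^k$ with
\[
\|f\|:=\sum_{n,k\ge0}|f_{nk}|\,2^k<\infty .
\]
This weighted $\ell^1$ space is complete, $\|fg\|\le\|f\|\|g\|$, and $|f(x,y)|\le\|f\|$ for $|x|,|y|\le1$. We have $\|\tilde Y\|=\|\tau/D\|=1$. Under \eqref{stab} also $V_0\in\mathcal A$, since by Lemma~\ref{lem:zero} it is linear in $y$ with coefficients that are rational in $x$ and have no pole in $|x|\le1$. Finally, $xL=\nu_1y^2+(\nu_2-\nu_1)xy-\nu_2x$ is a polynomial, and we set
\[
\kappa:=\frac{\|xL\|}{\nu_2}=1+\frac{4\nu_1+2|\nu_1-\nu_2|}{\nu_2}.
\]

\begin{theorem}\label{th}
Assume \eqref{stab} and let $0\le p<1/\kappa$. The network has a unique stationary distribution, and its generating functions in modes $j=0,1$ are
\begin{equation}\label{series}
\Pi_j(x,y)=\sum_{m=0}^\infty V_m^{(j)}(x,y)\,p^m .
\end{equation}
The series converge absolutely in $\mathcal A$, hence uniformly for $|x|,|y|\le1$. Their coefficients are $V_0^{(0)}=V_0$ and
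\begin{equation}\label{rec}
\begin{aligned}
V_m^{(0)}(x,y)&=\frac{G_{10}(x,y)}{G(x,y)}\,Q_{m-1}(x,y),&&m\ge1,\\
V_m^{(1)}(x,y)&=\frac{\gamma}{D(x)}\,V_m^{(0)}(x,y),&&m\ge0,
\end{aligned}
\end{equation}
where the first formula is extended by continuity to the points with $xG=0$, and
\[
Q_m(x,y)=V_m^{(0)}(x,y)-V_m^{(0)}(x,\tilde Y(x))-V_m^{(0)}(0,y)+V_m^{(0)}(0,\tilde Y(x)).
\]
\end{theorem}
\begin{proof}
Define $T(x^ny^k)=0$ if $nk=0$, and
\begin{equation}\label{T}
T(x^ny^k)=\frac{xL}{\nu_2}\;x^{n-1}\sum_{l=0}^{k-1}y^l\,\tilde Y^{k-l},\qquad n,k\ge1 .
\end{equation}
Since $\|\tilde Y\|=1$,
\[
\|T(x^ny^k)\|\le\kappa\,(1+2+\dots+2^{k-1})<\kappa\,\|x^ny^k\| .
\]
So $Tf=\sum f_{nk}T(x^ny^k)$ defines a linear operator on $\mathcal A$ of norm at most $\kappa$.

By \eqref{Y}, the product of \eqref{T} with $K$ is $Lx^n(y^k-\tilde Y^k)$. At $y=0$, \eqref{T} equals $-x^n\tilde Y^k$, and at $(1,1)$ it vanishes because $L(1,1)=0$. Summing over monomials, we get for all $f\in\mathcal A$
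\begin{gather}
K\,Tf=L\,\big[Jf(x,y)-Jf(x,\tilde Y(x))\big]=L\,\big[Jf+(Tf)(x,0)\big],\label{T1}\\
(Tf)(0,0)=(Tf)(1,1)=0.\label{T2}
\end{gather}
Put $V_m^{(0)}=T^mV_0$ and $V_m^{(1)}=\gamma V_m^{(0)}/D$. The first equality in \eqref{T1} gives \eqref{rec}.

Since $\kappa p<1$, the series $F=\sum_{m\ge0}p^mT^mV_0$ converges absolutely in $\mathcal A$, and $F=V_0+pTF$. By \eqref{T2} and Lemma~\ref{lem:zero}, $F(0,0)=c$ and $F(1,1)=\tau/(\tau+\gamma)$. By Lemma~\ref{lem:zero} and \eqref{T1},
\begin{align*}
KF&=\nu_2(y-1)c+L\,\big[V_0(x,0)-c\big]+pL\,\big[JF+(TF)(x,0)\big]\\
&=\nu_2(y-1)c+L\,\big[F(x,0)-c+pJF\big],
\end{align*}
which is \eqref{fe}. The coefficients of $F$ and $\gamma F/D$ thus form a real, absolutely summable solution of the balance equations, of total mass $(1+\gamma/\tau)F(1,1)=1$. By Lemma~\ref{lem:unique} it is the unique stationary distribution.\qed
\end{proof}

\begin{remark}\label{rem:misprint}
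In terms of $\tilde Y=\tilde Y(x)$, formula \eqref{V0} reads (see Appendix~\ref{app:form})
\begin{equation}\label{V0long}
V_0(x,y)=\frac{D(x)\nu_1\nu_2\,(\tilde Y-y)\,\big(\tilde Y(y-1)+x-y\big)}{G(x,y)\,\big[\nu_2x(\tilde Y-1)-\nu_1\tilde Y(x-\tilde Y)\big]}\;V_0(0,0).
\end{equation}
This is the expression in \cite[Theorem~1]{dim19}, except that $\tilde Y-x$ is printed there in place of $\tilde Y-y$. The printed version has a pole at $(0,\tilde Y(0))$, inside the unit bidisc, so the correction is necessary. The general formula in \cite[Theorem~1]{dim20} agrees with \eqref{V0long}.
\end{remark}

Like the analyticity statement in \cite{dim19}, Theorem~\ref{th} concerns a neighbourhood of $p=0$. In general it cannot be extended to all $p<1$.

\begin{proposition}\label{prop}
Assume \eqref{stab} and let $\theta=\nu_1\tilde Y'(0)/\nu_2$. There is a $y$ with $|y|=1$ such that $\sum_mV_m^{(0)}(1,y)p^m$ diverges for every $p>1/\theta$.
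\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:div}.\qed
\end{proof}

The number $\tilde Y'(0)$ is positive and does not depend on $\nu_1$, and increasing $\nu_1$ preserves \eqref{stab}. Hence $1/\theta<1$ for large $\nu_1$. As $\nu_1\to\infty$ with the other rates fixed, $1/\kappa$ and $1/\theta$ are both of order $1/\nu_1$.

\subsection{Performance metrics}
Let $N_1,N_2$ denote the stationary queue lengths. The bound on $T$ controls the truncation error, and it justifies the termwise differentiation by which the means are computed in \cite{dim19}.

\begin{corollary}
Assume \eqref{stab} and let $0\le p<1/\kappa$. For every $M\ge0$,
\begin{equation}\label{err}
\sum_{j=0}^1\Big\|\Pi_j-\sum_{m=0}^MV_m^{(j)}p^m\Big\|\le\frac{2(\kappa p)^{M+1}}{1-\kappa p}.
\end{equation}
Moreover, \eqref{series} may be differentiated term by term in $x$ and $y$ at $(1,1)$, to any order. In particular,
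\begin{align*}
E(N_1)&=\frac{\lambda_1\gamma}{\tau(\tau+\gamma)}+\Big(1+\frac\gamma\tau\Big)\sum_{m=0}^\infty p^m\,\partial_xV_m^{(0)}(1,1),\\
E(N_2)&=\Big(1+\frac\gamma\tau\Big)\sum_{m=0}^\infty p^m\,\partial_yV_m^{(0)}(1,1).
\end{align*}
\end{corollary}
\begin{proof}
By Theorem~\ref{th} with $p=0$, the coefficients of $V_0$ are nonnegative. As $V_0$ is linear in $y$, $\|V_0\|\le2V_0(1,1)=2\tau/(\tau+\gamma)$. Hence $\|V_m^{(0)}\|+\|V_m^{(1)}\|\le2\kappa^m$, which gives \eqref{err}.

Now replace the weight $2^k$ by $r^n2^k$. For $r>1$ close to 1, the rational functions $V_0$, $1/D$ and $\tilde Y$ still have finite norm. The norm of $\tilde Y$ is $\eta=\tilde Y(r)$, which tends to 1 as $r\downarrow1$, and that of $xL/\nu_2$ is at most $r\kappa$. By \eqref{T}, the norm of $T$ is at most $\kappa\sum_{i\ge1}(\eta/2)^i=\kappa\eta/(2-\eta)$. Choose $r$ so that $p\kappa\eta/(2-\eta)<1$. Then \eqref{series} converges uniformly for $|x|\le r$, $|y|\le2$, a complex neighbourhood of $(1,1)$, and may be differentiated term by term at that point. The formulas follow from $\Pi_0+\Pi_1=(1+\gamma/D)\Pi_0$.\qed
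\end{proof}

For the rates $\nu_1=4$, $\nu_2=5$ used in \cite{dim19}, the theorem covers $0\le p<5/23$. With $p=0.05$ and $M=3$, the right-hand side of \eqref{err} is below $0.0073$, for any arrival and breakdown parameters satisfying \eqref{stab}.

\section{Conclusion}
For the stable network and $0\le p<1/\kappa$, the PSA is a convergent geometric series in one explicit operator, and its sum solves the balance equations. This proves the expansion theorem of \cite{dim19} and adds an error bound that is uniform in the load. We have not optimized the weight $2^k$, and we have not determined the exact radius of convergence.

\appendix
\section{On the form of the first coefficient}\label{app:form}
From $\nu_2+a=\nu_2/\tilde Y$ and $a=(1-x)b$ we obtain $D\nu_2(\tilde Y-y)/G=-\tilde Y$, together with
\begin{align*}
\tilde Y(y-1)+x-y&=\frac{\tilde Y}{\nu_2}\big[\nu_2(x-1)+(x-y)a\big]\\
&=-\frac{\tilde Y}{\nu_2}(1-x)\big[\nu_2+(y-x)b\big],\\
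\nu_2x(\tilde Y-1)-\nu_1\tilde Y(x-\tilde Y)&=\frac{\tilde Y^2}{\nu_2}\big[\nu_1\nu_2-x(\nu_1+a)(\nu_2+a)\big]\\
&=\frac{\tilde Y^2}{\nu_2}(1-x)\Delta .
\end{align*}
Substituting these three identities and $V_0(0,0)=c$ in the right-hand side of \eqref{V0long} gives \eqref{V0}.

\section{On the divergence of the series away from $p=0$}\label{app:div}
\textbf{Proof of Proposition~\ref{prop}.}
By \eqref{T} and induction, $V_m^{(0)}$ is a polynomial in $y$ of degree at most $m+1$, and its coefficient $u_m(x)$ of $y^{m+1}$ satisfies
\[
u_0=\frac{c\nu_1b}{\Delta},\qquad u_{m+1}(x)=\frac{\nu_1}{\nu_2}\,\tilde Y(x)\,\frac{u_m(x)-u_m(0)}{x}.
\]
The Taylor coefficients of $u_0$ are nonnegative, by Theorem~\ref{th} with $p=0$. Also $u_0'(0)>0$, because $b(0)>0$, $b'(0)\ge0$ and $\Delta'(0)<0<\Delta(0)$. Since $\tilde Y$ is a pgf, every $u_m$ has nonnegative coefficients and $u_{m+1}'(0)\ge\theta u_m'(0)$. Therefore $u_m(1)\ge\theta^mu_0'(0)$.

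By Jensen's formula, the mean of $\log|g|$ over the unit circle, for a nonzero polynomial $g$, is at least the logarithm of the modulus of its leading coefficient. Hence, for $m\ge1$,
\[
\frac1{2\pi}\int_0^{2\pi}\frac1m\log\big|V_m^{(0)}(1,e^{it})\big|\,dt\ \ge\ \log\theta+\frac{\log u_0'(0)}{m}.
\]
The integrands are bounded above uniformly in $m$ and $t$, because $\|V_m^{(0)}\|\le\kappa^m\|V_0\|$. By Fatou's lemma, the mean of their upper limit is at least $\log\theta$. So $\limsup_m|V_m^{(0)}(1,e^{it})|^{1/m}\ge\theta$ for some $t$, and the root test completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{ad} Adan, I., Wessels, J., Zijm, W.: A compensation approach for two-dimensional Markov processes. Adv. Appl. Probab. \textbf{25}(4), 783--817 (1993)
\bibitem{alt} Altman, E., Avrachenkov, K.E., N\'u\~nez-Queija, R.: Perturbation analysis for denumerable Markov chains with application to queueing models. Adv. Appl. Probab. \textbf{36}(3), 839--853 (2004)
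\bibitem{dim18} Dimitriou, I.: On the power series approximations of a structured batch arrival two-class retrial system with weighted fair orbit queues. arXiv:1806.02033 (2018)
\bibitem{dim19} Dimitriou, I.: Stationary analysis of a tandem queue with coupled processors subject to global breakdowns. arXiv:1903.02797 (2019)
\bibitem{dim20} Dimitriou, I.: Stationary analysis of certain Markov-modulated reflected random walks in the quarter plane. arXiv:2001.08959 (2020)
\bibitem{fay} Fayolle, G., Iasnogorodski, R.: Two coupled processors: the reduction to a Riemann--Hilbert problem. Z. Wahrsch. Verw. Gebiete \textbf{47}, 325--351 (1979)
\bibitem{fos} Foster, F.G.: On the stochastic matrices associated with certain queuing processes. Ann. Math. Statist. \textbf{24}(3), 355--360 (1953)
\bibitem{hei} Heidergott, B., Hordijk, A.: Taylor series expansions for stationary Markov chains. Adv. Appl. Probab. \textbf{35}(4), 1046--1070 (2003)
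\bibitem{hoo} Hooghiemstra, G., Keane, M., van de Ree, S.: Power series for stationary distributions of coupled processor models. SIAM J. Appl. Math. \textbf{48}(5), 1159--1166 (1988)
\bibitem{kar} Kartashov, N.V.: Strong Stable Markov Chains. VSP, Utrecht (1996)
\bibitem{van} van Leeuwaarden, J.S.H., Resing, J.A.C.: A tandem queue with coupled processors: computational issues. Queueing Systems \textbf{51}, 29--52 (2005)
\bibitem{res} Resing, J., \"Ormeci, L.: A tandem queueing model with coupled processors. Oper. Res. Lett. \textbf{31}(5), 383--389 (2003)
\bibitem{sch} Schweitzer, P.J.: Perturbation theory and finite Markov chains. J. Appl. Probab. \textbf{5}(2), 401--413 (1968)
\bibitem{walr} Walraevens, J., van Leeuwaarden, J.S.H., Boxma, O.J.: Power series approximations for two-class generalized processor sharing systems. Queueing Systems \textbf{66}(2), 107--130 (2010)
\end{thebibliography}
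\end{document}
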